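# On the number of layers that GNNs need in node classification/regression tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) approximate in probability every measurable node function that respects the Weisfeiler–Lehman equivalence. D'Inverno, Bianchini, Sampoli and Scarselli proved that $2r-1$ layers suffice on connected graphs with at most $r$ nodes, while a construction of Krebs and Verbitsky shows that $2r-16\sqrt r$ layers do not. We close this gap up to an additive constant: the least number of layers that gives universal approximation is
$$2r-\sqrt{24\,r}+O(1).$$
This depth suffices for real node labels and measurable targets, with a single real hidden feature. It is necessary already on unlabeled graphs of maximum degree three, whatever the feature dimension and the aggregation functions. The same formula gives the depth at which the unfolding trees, or the universal covers, of two graphs must be compared.

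## 1 Introduction

Many learning problems ask for a prediction at each node of a graph. GNNs address them by message passing: in each layer, a node updates its feature vector from those of its neighbors. Such networks distinguish at most the nodes that are distinguished by color refinement, the procedure behind the 1–WL test, and suitable architectures attain this limit [1, 2].

The 1–WL equivalence is also the only obstacle to approximation. The main theorem of D'Inverno et al. [3] concerns connected graphs with at most $r$ nodes. It states that any measurable node function respecting this equivalence is approximated in probability by a GNN with $2r-1$ layers and feature dimension one. The depth exceeds $r$ because one network must separate nodes that belong to different graphs.

The feature dimension cannot be lowered, so the parameter left to optimize is the depth. The upper bound $2r-1$ comes from counting color classes, as in the work of Norris [4]. The best lower bound known to us is $2r-16\sqrt r$, due to Krebs and Verbitsky [5]. These results leave open whether more than a constant number of layers can be saved.

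Our contributions are the following.

- We prove that $2r-\sqrt{24r}+O(1)$ rounds of color refinement separate any two separable nodes in graphs with at most $r$ nodes. To our knowledge, this is the first upper bound that falls below $2r$ by an unbounded amount.
- We construct unlabeled graphs of maximum degree three that need more than $2r-\sqrt{24r}-10$ rounds.
- We deduce the optimal depth, up to an additive constant, in the approximation theorem of [3].

Section 2 reviews related work and Section 3 fixes the notation. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Work

Approximation in probability modulo the unfolding equivalence was established for the original GNN model in [6] and for layered GNNs in [3]. It was extended to attributed and dynamic graphs in [7]. Continuous targets are treated in [8], and networks with random node features in [9]. One-dimensional features suffice to simulate color refinement even with a fixed analytic non-polynomial activation [10, 11]. These works do not lower the worst-case depth in the setting of [3].

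The underlying combinatorial problem arose in distributed computing. Norris [4] showed that depth $r-1$ suffices for two nodes of one graph, and asked whether depth $r$ suffices for two graphs. Krebs and Verbitsky [5] gave a negative answer, with the lower bound quoted above. For directed graphs with loops and multiple arcs, Boldi and Vigna [12] had obtained the lower bound $2r-2$. Bounds involving the diameter are known for port-numbered graphs [13]. For the stabilization of color refinement on a single graph, Kiefer and McKay [14] proved that the counting bound $r-1$ is attained for infinitely many $r$; see also [15]. In contrast, we show that the counting bound for two simple graphs is off by $\Theta(\sqrt r)$.

Our lower bound keeps the plan of [5], a periodic chain closed in two different ways, and uses cheaper links and closures. The passage from separation to approximation follows the quantize-and-encode method of [3, 6], with the sum encoding of [1]. The main new part is the upper bound.

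## 3 Preliminaries

### 3.1 Graphs

Graphs are finite, undirected, simple and connected. Each node $v$ has a label $\ell_v\in\mathbb R^q$ and a set of neighbors $ne[v]$. A graph is *unlabeled* if all its labels equal one fixed value. We write $|G|$ for the number of nodes.

A *thread* is a path, possibly closed, whose inner nodes have degree two and whose ends do not. Its length is its number of edges. A *ring with $j$ ports*, where $j\ge2$, is a cycle of length $2j$ in which every second node has one further edge, called a port. A partition of the nodes is *equitable* if nodes in the same class have equal labels and equally many neighbors in each class.

### 3.2 Graph neural networks

A GNN with $K$ layers sets $\mathbf h_v^0=\ell_v$ and computes
$$\mathbf h_v^k=\mathrm{COMBINE}^{(k)}\Big(\mathbf h_v^{k-1},\ \mathrm{AGGREGATE}^{(k)}\{\!\{\mathbf h_u^{k-1}:u\in ne[v]\}\!\}\Big)\in\mathbb R^m$$
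for $k=1,\dots,K$. Its output is $\varphi(G,v)=\mathrm{READOUT}(\mathbf h_v^K)$.

Let $\mathcal D_r$ be the set of *patterns* $(G,v)$ in which $G$ has node set $\{1,\dots,n\}$ for some $n\le r$. It is a finite disjoint union of Euclidean spaces of labels, and it carries the Borel $\sigma$-algebra.

### 3.3 Unfolding trees and unfolding equivalence

The unfolding tree $\mathbf T_v^0$ is a single node labeled $\ell_v$. The tree $\mathbf T_v^{t+1}$ has a root labeled $\ell_v$ and the subtrees $\mathbf T_u^t$ for $u\in ne[v]$. Two nodes, possibly in different graphs, are *equivalent* if their unfolding trees are isomorphic at every depth. A function on patterns *preserves the unfolding equivalence* if it takes equal values on equivalent nodes.

### 3.4 Color refinement and separation time

The colors at successive rounds are
$$c^0(v)=\ell_v,\qquad c^{t+1}(v)=\big(c^t(v),\{\!\{c^t(u):u\in ne[v]\}\!\}\big).$$
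By induction, $c^t(u)=c^t(v)$ if and only if $\mathbf T_u^t\cong\mathbf T_v^t$ (see [3]). In that case $\mathbf h_u^t=\mathbf h_v^t$ in every GNN.

**Definition.** The *separation time* $\sigma(u,v)$ is the least $t$ with $c^t(u)\ne c^t(v)$, or $\infty$ if there is none. We denote by $D(r)$ the largest finite separation time of two nodes in graphs with at most $r$ nodes each.

## 4 Main Results

### 4.1 Depth of the unfolding trees

**Theorem 1 (Lower bound).** For every $r\ge14$ there are unlabeled graphs $G,H$ of maximum degree three, with at most $r$ nodes each, and nodes $x\in G$, $y\in H$ such that
$$2r-\sqrt{24r}-10<\sigma(x,y)<\infty .$$

**Theorem 2 (Upper bound).** There is an absolute constant $\kappa$ such that, for all $r$ and all label dimensions,
$$D(r)\le 2r-\sqrt{24r}+\kappa .$$

Hence $D(r)=2r-\sqrt{24r}+O(1)$. For unlabeled graphs, two universal covers truncated at depth $t$ are isomorphic exactly when their roots have equal colors at round $t$ [5, Lemma 2.6]. The same formula therefore holds for the depth in Norris's problem, denoted $T(r)$ in [5].

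The constant has a simple origin. The graphs of Theorem 1 are chains of about $r/l$ four-cycles joined by threads of length $l$. Each four-cycle wastes one node, closing the chain wastes about $3l/2$ nodes, and each wasted node costs two rounds. The loss is $2r/l+3l$, whose minimum is $\sqrt{24r}$. The proof of Theorem 2 shows that every nearly extremal pair has a periodic structure, and that no periodic structure does better.

### 4.2 Approximation capability

**Theorem 3 (Approximation by GNNs of optimal depth).** Let $r\ge2$.

1. Suppose $K\ge D(r)$, which holds if $K\ge 2r-\sqrt{24r}+\kappa$. Let $\mathcal D\subseteq\mathcal D_r$ be a Borel set with a probability measure $P$, and let $\tau:\mathcal D\to\mathbb R^o$ be measurable and preserve the unfolding equivalence. For all $\varepsilon,\lambda>0$ there is a GNN with $K$ layers, smooth components and $m=1$ such that
$$P\big(\|\tau(G,v)-\varphi(G,v)\|\le\varepsilon\big)\ge1-\lambda .$$
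2. Suppose $K<D(r)$, which holds if $K\le 2r-\sqrt{24r}-10$. Then there are a probability measure $P$ on $\mathcal D_r$ and a measurable $\tau:\mathcal D_r\to\{0,1\}$ preserving the unfolding equivalence such that every GNN with $K$ layers satisfies $P(|\tau-\varphi|\ge\frac12)\ge\frac12$.

**Corollary 4 (Approximation by neural networks).** Fix a continuous non-polynomial activation. Part 1, without the smoothness claim, also holds for GNNs with $\mathrm{AGGREGATE}^{(k)}=\sum_{u\in ne[v]}g_k(\mathbf h_u^{k-1})$ in which $g_k$, $\mathrm{COMBINE}^{(k)}$ and $\mathrm{READOUT}$ are networks with one hidden layer.

Some remarks clarify the scope of these statements.

- *Feature dimension.* Part 2 places no restriction on $m$ or on the components, so width cannot replace the missing layers.
- *Labels and degrees.* Real labels and unbounded degrees raise the required depth by at most a constant over unlabeled graphs of maximum degree three.
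- *The constant.* The proof does not compute $\kappa$. The improvement over $2r-1$ is therefore a statement about all sufficiently large $r$.

## 5 Conclusion

Universal approximation of node functions on graphs with at most $r$ nodes takes $2r-\sqrt{24r}+O(1)$ message passing layers, and one hidden feature suffices at that depth. The exact value of $D(r)$ remains open, as does the optimal depth on restricted domains such as 2-connected graphs.

## Appendix

### Elementary tools

The first three facts follow from the definition of the colors.

**(T1)** We have $\sigma(u,w)\ge\min\{\sigma(u,v),\sigma(v,w)\}$, with equality if the two terms differ.

**(T2)** If $\sigma(u,v)>t\ge1$, there is a bijection $ne[u]\to ne[v]$ preserving $c^{t-1}$, and any one pair of neighbors with equal $c^{t-1}$ can be prescribed. Hence every non-backtracking walk of length less than $t$ from $u$ has a non-backtracking counterpart from $v$ with the same sequence of degrees.

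**(T3)** The first round at which the color of $v$ is absent from a fixed graph changes by at most one when $v$ is replaced by a neighbor.

**(T4)** Let $\mathcal R$ be a set of pairs of nodes. Suppose each $(u,v)\in\mathcal R$ either has $\sigma(u,v)\ge t$, or has equal labels and admits a bijection $ne[u]\to ne[v]$ contained in $\mathcal R$. Then $\sigma\ge t$ on $\mathcal R$. Indeed, a pair with the least separation time $s<t$ would have equal labels and neighbors that agree at round $s-1$, so it would agree at round $s$.

**Lemma A.1.** If $1\le T=\sigma(x,y)<\infty$, there are non-backtracking walks $x=x_T,\dots,x_1$ and $y=y_T,\dots,y_1$ with $\sigma(x_i,y_i)=i$ for all $i$.

*Proof.* Given $(x_i,y_i)$ with $i\ge2$, take a bijection of the neighborhoods that preserves $c^{i-2}$ and, if $i<T$, sends $x_{i+1}$ to $y_{i+1}$. It cannot preserve $c^{i-1}$, so one of its pairs has separation time $i-1$. That pair differs from $(x_{i+1},y_{i+1})$ in both coordinates. ∎

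We call this sequence of pairs a *trail*, and $i$ the *index* of a pair. Trails are followed in order of decreasing index.

**(T5)** The pairs of a trail, viewed as edges, form a forest, because by (T1) a finite minimum of $\sigma$ on a cycle is attained at least twice. This remains true if equivalent nodes are identified. It also holds for a set of trail pairs together with a matching whose pairs have larger separation times. In particular, if $N$ trail pairs lie in a set $U$, then a function that is constant on each of them takes at most $|U|-N$ values on $U$.

Fact (T5) is a local form of the class counting used in [4].

### Proof of Theorem 1

Fix an even $l\ge2$ and integers $b\ge0$ and $1\le a\le l$. Start at a leaf with a path of $a$ edges. Continue $b$ times with a ring with two ports followed by a thread of length $l$. Finish with a ring with three ports, two of which are still free.

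- In $H$, join the two free ports by one thread of length $l$.
- In $G$, join them by two threads of length $l$ to a new ring with two ports.

Let $x\in G$ and $y\in H$ be the leaves, and call the distance from the leaf *depth*. Then
$$|H|<|G|=a+b(l+3)+2l+8 .$$
The largest depth in $H$ is that of the midpoint of its last thread, namely
$$R=a+b(l+2)+2+l/2 .$$

The graph $G$ has a node of depth $R+1$. Its color at round $R+1$ is absent from $H$, where every node is within distance $R$ of a leaf. By (T3), $\sigma(x,y)<\infty$.

Give each node of a thread of length $l$ its distance from the nearer end as a *role*. Give the ring nodes without a port a separate role, and assign roles on the initial path as on the last $a$ edges of a thread of length $l$. Except at the leaves, the role of a node determines the multiset of roles of its neighbors. By induction on $s$, nodes with the same role and with depths at least $s$ have the same color $c^s$.

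Let $\pi$ be the natural map from the nodes of $G$ of depth at most $R$ onto $H$, which identifies the midpoints of the last two threads. It preserves roles and depths, and it is bijective on the neighborhood of each node of depth less than $R$. We claim that $c^s(u)=c^s(\pi u)$ whenever $s+\mathrm{depth}(u)\le2R$. At depth $R$ this is the previous paragraph, and at smaller depths it follows by induction on $s$. Hence $\sigma(x,y)\ge2R+1$.

Given $r\ge14$, choose an odd $w$ with $\sqrt{2r/3}\le w<\sqrt{2r/3}+2$. Then $w\ge5$ and $r\ge2w+3$. Put $l=w-3$, write $r-2w-3=bw+j$ with $0\le j<w$, and put $a=\min\{j+1,l\}$. Then $r-3\le|G|\le r$ and $b<r/w-2$, so
$$r-R\le b+\tfrac32l+9<\frac rw+\frac{3w}2+\frac52<\sqrt{6r}+\frac{11}2 .$$
Therefore $2R+1>2r-\sqrt{24r}-10$. ∎

### Proof of Theorem 2

Suppose the theorem is false. Then there is a sequence of instances $(r,G,x,H,y)$ with $|G|,|H|\le r$,
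$$T=\sigma(x,y)=2r-k<\infty,\qquad k-\sqrt{24r}\to-\infty .$$
We regard $G$ and $H$ as disjoint. By (T5), $k\ge1$. So $r\to\infty$ and $k=O(\sqrt r)$.

All asymptotic notation refers to this sequence. We pass to subsequences freely, so that each integer quantity considered is either constant or divergent. We will prove $k\ge\sqrt{24r}-O(1)$, a contradiction. Fix a trail $(x_i,y_i)$ from $(x,y)$.

#### Step 1. A small quotient

Let $\phi(v)$ be the first round at which the color of $v$ is absent from the other graph, and let $S=\min\phi$. The trail shows that $G\cup H$ has at least $t+1$ colors at each round $t\le T$, so $S\le r$. Since $\phi(x),\phi(y)\ge T$, (T3) gives $T\le S+r-1$. Thus $S=r-O(\sqrt r)$.

At round $S-1$ there are at least $S$ color classes, and each meets both graphs. So all but $O(\sqrt r)$ nodes lie in classes of size two. Every trail pair of index at least $S$ lies inside a class. By (T5), some pair $(X,Y)=(x_{i_0},y_{i_0})$ with $S\le i_0\le S+O(\sqrt r)$ is a whole class. Then $\phi(X)=\phi(Y)=i_0$, and (T3) gives
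$$\operatorname{dist}(x,X),\ \operatorname{dist}(y,Y)\ \ge\ J:=\min\{T-i_0,\ i_0-1\}=r-O(\sqrt r).$$

For $j\le J$, let $U_j$ be the union of the balls of radius $j$ around $X$ and $Y$. Then $|U_j|\le2(r-J+j)$. Let $N(j,t)$ be the number of colors on $U_j$ at round $t$. The $2j+1$ trail pairs with $|i-i_0|\le j$ lie in $U_j$, so (T5) gives
$$N(j,t)<W:=2(r-J)=O(\sqrt r)\qquad\text{whenever } j+t\le J .$$

We now use a stabilization argument in the spirit of Morse and Hedlund [16]. The function $N$ is nondecreasing in both arguments. In the square $0\le t<2W$, $J-4W<j\le J-2W$, it increases fewer than $W$ times along each row and each column. So some point of the square satisfies
$$N(j-1,t)=N(j,t)=N(j,t+1).$$

Let $Q$ be the set of colors on $U_j$ at round $t$, each with its label. By the second equality, a node of $U_j$ of color $a$ has a well-defined number $M_{ab}$ of neighbors of color $b$. By the first, all these colors $b$ lie in $Q$, and $M_{ab}>0$ implies $M_{ba}>0$. The resulting graph on $Q$ is connected, since $X$ and $Y$ have the same color.

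Run color refinement on $Q$ with the multiplicities $M$. By induction on $s$, a node of $U_{j-s}$ has the same color at round $s$ as its element of $Q$. Finally, merge equivalent elements of $Q$. Then $|Q|=O(\sqrt r)$, and distinct elements have separation time less than $|Q|$.

#### Step 2. Levels and gates

The *level* $\rho(v)$ is the first round at which the color of $v$ is absent from $Q$. As in (T3), it changes by at most one along an edge. The color $c^t(v)$ determines $\min\{\rho(v),t+1\}$. We write $G_t$, $G_{<t}$ and $G_{\ge t}$ for the corresponding sets of nodes, and likewise for $H$.

By Step 1, $\rho(X),\rho(Y)\ge r-O(\sqrt r)$. Each graph has more than $|Q|$ colors at round $|Q|<S$, so it has a node $u$ with $\rho(u)\le|Q|$. In $G$, shortest paths from $X$ to $u$ and to $x$ both have length $r-O(\sqrt r)$. Since $|G|\le r$, they share a node within distance $O(\sqrt r)$ of both $u$ and $x$. Thus $\rho(x)=O(\sqrt r)$, and likewise $\rho(y)=O(\sqrt r)$.

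If $\rho(v)\ge|Q|$, there is a unique *type* $\theta(v)\in Q$ with $\sigma(v,\theta(v))\ge|Q|$, and then $\sigma(v,\theta(v))=\rho(v)$. A node with $\rho(v)>|Q|$ has exactly $M_{\theta(v)b}$ neighbors of each type $b$. It also has a neighbor one level below, since otherwise it would agree with its type at round $\rho(v)$.

Call a level $t>\max\{2|Q|,\rho(x),\rho(y)\}$ a *gate* if both of the following hold.

- In each graph, level $t$ is a single node of degree two, with one neighbor below and one above.
- These two nodes form a trail pair, of some index $i(t)>t$.

All levels from $O(\sqrt r)$ to $r-O(\sqrt r)$ are nonempty in both graphs, so all but $O(\sqrt r)$ of them satisfy the first condition. For $\rho(x)<t<\min\{i_0,\rho(X)\}$, the walk from $x$ to $X$ meets level $t$ at an index $i>t$, and then $y_i$ has level $t$ as well. Hence all but $O(\sqrt r)$ nodes lie in gates below $\rho(X)$. Let $t_0=O(\sqrt r)$ be the first gate.

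The two nodes of a gate $t$ form a color class at round $t$. Thus $\phi=i(t)$ on both, and the trail meets level $t$ at no other index greater than $t$. It arrives from below, and it stays above level $t$ for $t<i<i(t)$. The nodes $x_t,y_t$ have the same type and separation time $t$, so by (T1) one of them has level $t$. We record this:

**(G)** For $t\le i\le i(t)$, both trail nodes have the same type and level at least $t$. One of the two walks over these indices is closed.

The nodes of two gates $t<t'$ are at distance $t'-t$. The trail gives $i(t)-i(t')\ge t'-t$, and (T3) applied to $\phi$ gives the reverse inequality. So $E=t+i(t)$ is the same for all gates.

**Lemma A.2.** For $t_0\le t<E/2$ there is a bijection $G_t\to H_t$ whose pairs have $\sigma\ge E-t$.

*Proof.* This holds for $t_0$. Assume it for $t$, let $t+1<E/2$, and put $s=E-t-2\ge t+1$. The color $c^s$ of a node tells whether the node has level $t+1$. If so, it also gives its number of neighbors of level $t$, which is positive. The number of edges from level $t$ to nodes of that color is determined by the colors $c^{s+1}$ on level $t$, so it is the same in both graphs. Hence $G_{t+1}$ and $H_{t+1}$ carry the same multiset of colors $c^s$. ∎

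#### Step 3. The periodic structure

Let $n_a(U)$ be the number of nodes of type $a$ in a set $U$ of nodes of level above $|Q|$. If no edge with end types $a,b$ leaves $U$, double counting gives
$$n_a(U)M_{ab}=n_b(U)M_{ba}.\tag{1}$$

**Marked edges.** Exactly one edge leaves $G_{\ge t_0}$, so some type has odd degree. Let $\delta(a)$ be the distance in $Q$ from $a$ to the nearest type of degree other than two. For $v\in G_{\ge t_0}$, the value $\delta(\theta(v))$ is the corresponding distance in $G$.

There is a run of $\Omega(\sqrt r)$ consecutive gates. In it, choose four consecutive nodes on which $\delta$ is strictly monotone and of order $\Omega(\sqrt r)$. Let $a_1,a_2$ be the types of the two middle nodes. Then $a_1\ne a_2$ and $M_{a_1a_2}=M_{a_2a_1}=1$. *Mark* the edges inside $G_{\ge t_0}$ with end types $a_1,a_2$.

A thread contains at most two marked edges, and has length $\Omega(\sqrt r)$ if it contains one. All but $O(1)$ such threads contain a gate node below level $\rho(X)$ and have neither $x$ nor $X$ as an inner node. So all but $O(1)$ marked edges are bridges separating $x$ from $X$.

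**Blocks.** These bridges cut $G$ into a sequence of *blocks*, the first of which contains $G_{<t_0}$. Every node of level at least $t_0+|Q|$ is within distance $|Q|$ of a marked edge. A ball of radius $|Q|$ meets $O(\sqrt r)$ levels, so it has $O(\sqrt r)$ nodes. Since each block meets $O(1)$ marked edges, each block has $O(\sqrt r)$ nodes.

Call a block *ordinary* if it is neither the first nor the last and contains no marked edge. All but $O(1)$ blocks are ordinary. An ordinary block has exactly two nodes with types in $\{a_1,a_2\}$, its *terminals*.

The edge $a_1a_2$ disconnects $Q$. Otherwise (1) would fix the ratio $n_{a_1}:n_{a_2}$ on all sets left only by marked edges. An ordinary block would make this ratio $1$, whereas the part of $G$ beyond a marked bridge has $|n_{a_1}-n_{a_2}|=1$.

Thus ordinary blocks are of two sorts, according to whether both terminals have type $a_1$ or both have type $a_2$. Adjacent ordinary blocks are of different sorts. By (1), blocks of one sort have equal size. Let $2h$ be the sum of the two sizes. Since $2h\ge|Q|>\delta(a_1)$, we have $h=\Theta(\sqrt r)$.

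In each ordinary block fix a shortest path between the terminals, and call the remaining nodes *extra*. Choose a block of each sort with the fewest extra nodes, and let $e$ be their total number of extra nodes. A shortest path from $x$ to $X$ crosses $\Omega(\sqrt r)$ blocks of each sort and misses only $O(\sqrt r)$ nodes of $G$. Hence $e=O(1)$.

**One period.** Join the two chosen blocks by two disjoint edges between their terminals. This gives a simple graph $C$ with $2h$ nodes, in which every node has the neighbor types prescribed by $M$. So every node of $C$ is equivalent to its type.

The two shortest paths form a chordless *main cycle*. A path through extra nodes can only join nodes at distance at most $e+1$ along this cycle. In particular, $C$ has $O(1)$ nodes of degree other than two.

Reversing both shortest paths gives a reflection of the main cycle, the *mirror*. Let $p_0,\dots,p_n$ be one of these paths. Within its block, the distance of a node from $\{p_0,p_n\}$ is determined by its type. Suppose $j\le n/2$ and no extra node is at distance $j$. Following the types of $p_0,\dots,p_j$ from $p_n$ must then lead to $p_{n-j}$, so $\theta(p_j)=\theta(p_{n-j})$. Thus the mirror preserves types at all but $O(1)$ nodes, and $|Q|=h+O(1)$.

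Call a thread of $C$ *long* if its length diverges. Long threads lie on the main cycle. A type of degree two and the type of one neighbor determine the type of the other neighbor. Hence the mirror maps long threads to long threads and preserves all types on them. For the same reason, the type of an inner node determines the length of its thread. So the type of an inner node of a long thread occurs in $C$ only at that node and at its mirror image.

A long thread is *folded* if it is its own mirror image. Its middle node, or its two middle nodes, form its *center*. A type is *generic* if it occurs at an inner node of a long thread outside a center, and nodes of such a type are called generic too. A *cluster* is a component left after deleting the generic nodes. Its *ports* are its edges to generic nodes, and its *kind* is its set of types.

Folding $C$ along the mirror exhibits $Q$ as a chain
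$$\Gamma_0,\ \Pi_1,\ \Gamma_1,\ \dots,\ \Pi_p,\ \Gamma_p .$$
Here $\Pi_j$ is a path of $h_j\to\infty$ generic types, with $\sum_j h_j=h+O(1)$, and the kinds $\Gamma_j$ have bounded size. Each generic type separates $Q$, and a generic node has one neighbor on each side.

The graph $C$ has one cluster at each *end* $\Gamma_0,\Gamma_p$, and two clusters of each inner kind. All of them have two ports. By (1), every cluster of an inner kind in $G_{\ge t_0}$ or $H_{\ge t_0}$ that is left only by ports has equally many ports on its two sides.

Every cluster of $C$ other than a center contains an extra node. So $C$ has at most $e$ long threads, and the greatest length $L$ of a thread of $C$ satisfies
$$L\ge 2h/e-O(1).\tag{2}$$

Call an end *poor* if its cluster in $C$ has at most one extra node.

**Lemma A.3.** Consider the clusters whose kind is a given poor end and whose nodes have the neighbor types prescribed by $M$.

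1. Each has at least two ports.
2. If two of them have two ports each, either matching of their ports extends to a type-preserving isomorphism.
3. If one has an odd number of ports, all of them are rings.

*Proof.* Suppose the cluster in $C$ is a center, or a node with a pendant leaf. Then the types force every such cluster to be a copy of it.

Otherwise the extra node has two or three neighbors among three consecutive nodes of the main cycle. The cluster in $C$ then consists of two nodes of one type $a$, each with one port, and of one or two further nodes adjacent to both. It is a triangle, a four-cycle, or a four-cycle whose two further nodes are adjacent.

The further nodes have no port, so their types differ from $a$. They need two distinct neighbors of type $a$, because graphs are simple. This gives 1. By (1), a cluster with $j$ ports has $j/2$ times as many nodes of each type as the one in $C$. For $j=2$ all adjacencies are forced, which gives 2. For odd $j$, the cluster in $C$ must have two further nodes of the same type. They cannot be adjacent, since $j$ nodes admit no perfect matching. This leaves the four-cycle with two alternating types, and 3 follows. ∎

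#### Step 4. The heads and the basic inequality

All but $O(\sqrt r)$ nodes of $G$ are generic. Hence the last gate $t_1$ of generic type satisfies $t_1\ge r-O(\sqrt r)$. Put
$$A=G_{\ge t_1},\qquad B=H_{\ge t_1},\qquad i_1=i(t_1),\qquad \Lambda=i_1-t_1=E-2t_1 .$$
The *heads* $A,B$ have $O(\sqrt r)$ nodes. Their *roots* $z,z'$ are the nodes of level $t_1$. The *depth* of a node of a head is its distance from the root, which equals $\rho-t_1$.

Let $F=\sum_{t_0\le t<t_1}(|G_t|-1)$. This counts the nodes of these levels that are missed by a shortest path between the gates $t_0$ and $t_1$. That path has length $r-O(\sqrt r)$, so it crosses $r/(2h)-O(1)$ ordinary blocks of each sort. Therefore
$$F\ge \frac{er}{2h}-O(1).\tag{3}$$
By Lemma A.2, $H$ gives the same value of $F$. From now on $G$ and $H$ play symmetric roles, and we assume $|A|\ge|B|$.

The closed walk in (G) must run to the upper end of the thread through its root and come back. Hence every inner node of that thread above the root also lies in a gate. By the choice of $t_1$, none of them is generic. So each root is adjacent to a cluster, the *first cluster* of its head, and this cluster is not a center.

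The lower neighbors of the roots form the trail pair of index $i_1+1$, so they have the same type. The edge of $Q$ between this type and $\theta(z)$ divides $Q$ into the types *ahead*, which include $\theta(z)$, and the types *behind*. Put $\alpha=n_{\theta(z)}(A)-1$. Comparing $A$ with $C$ by (1) on each side gives
$$n_a(A)=\tfrac{\alpha+1}2\,n_a(C)\ \text{ ahead},\qquad n_a(A)=\tfrac{\alpha}2\,n_a(C)\ \text{ behind}.$$
The same holds for $B$ with an integer $\beta\le\alpha$. Thus
$$|A|=\alpha h+h',$$
where $h'\ge0$ is, up to $O(1)$, the distance in $Q$ from $\theta(z)$ to the end ahead. In particular $\alpha=O(1)$, and the heads have $O(1)$ non-generic nodes.

The clusters of $A$ at the two ends have $\alpha$ and $\alpha+1$ ports in total. One of these numbers is odd, so at most one end is a center. Hence
$$e\ge 2(p-1)+1.\tag{4}$$

We will also use the following fact.

**(N)** No equitable partition of $A\cup B$ has $\{z,z'\}$ as a class.

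Otherwise we could apply (T4) to the pairs within classes together with $(x_{i_1+1},y_{i_1+1})$, and obtain $\sigma(z,z')\ge i_1+1$. If $\alpha=0$, the partition by types would violate (N). So $\alpha\ge1$, and every type occurs in $A$.

Let $s^*$ be the maximum of $1$ and the finite separation times between nodes of $C$ of degree at least three.

**Lemma A.4.** We have $t_0\le|G_{<t_0}|+s^*+1$.

*Proof.* Take a trail $(g_i,u_i)$ from the node of $G_{t_0}$ and a node of $C$ of the same type. It starts at index $t_0$. Since $\sigma(g_{t_0-1},u_{t_0-1})=t_0-1\ge|Q|$, the node $g_{t_0-1}$ has level $t_0-1$.

Let $i$ be the largest index with $g_i=g_j$ for some $j>i$, or let $i=0$ if there is none. The nodes $g_{t_0-1},\dots,g_{i+1}$ are distinct and lie in $G_{<t_0}$. It remains to show $i\le s^*$, and we may assume $i\ge2$.

The walk does not backtrack and its first edge is a bridge, so $j<t_0$. Then $g_j$ has the three distinct neighbors $g_{j+1},g_{j-1},g_{i+1}$. Hence $u_i$ and $u_j$ have degree at least three, and (T1) gives $\sigma(u_i,u_j)=i$. ∎

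By (T3) and Lemma A.4,
$$T\le\phi(x)\le E-t_0+|G_{<t_0}|\le\Lambda+2(t_1-t_0)+2|G_{<t_0}|+s^*+1 .$$
Also $r\ge|G_{<t_0}|+(t_1-t_0)+F+|A|$. Put $\Delta=2|A|-\Lambda$. Together with (3), these inequalities give
$$k\ \ge\ \frac{er}{h}+\Delta-s^*-O(1).\tag{5}$$
It now suffices to prove
$$\Delta-s^*\ge \frac{6h}{e}-O(1),\tag{6}$$
because $er/h+6h/e\ge2\sqrt{6r}=\sqrt{24r}$.

#### Step 5. Upper bounds on $s^*$

**Lemma A.5.** We have $s^*\le h-L/2+O(1)$. If $p=2$ and one end is a center, then also $s^*\le2\min\{h_1,h_2\}+O(1)$.

*Proof.* We may assume $s^*\ge2$. Take a trail in $C$ from two nodes of degree at least three with separation time $s^*$. Its nodes have equal degrees at every index $i\ge2$. So the two walks run together through threads of equal length, followed by a final stretch inside two threads, of lengths $l'\le l''$. The stretch has at most $l'$ steps. Before it, only $O(1)$ pairs lie outside the interiors of long threads, by (T5).

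For each length $l$ of a long thread, let $N_l$ be the number of types of inner nodes of threads of that length. Then $\sum_lN_l=h+O(1)$. While both walks are inside threads of length $l$, they have the same distance from the nearer end of the thread. This distance takes $\lfloor l/2\rfloor$ values. By (T5) applied to types, there are at most $N_l-\lfloor l/2\rfloor$ such pairs. This proves the first claim if $l'=l''$ or if $l'$ is bounded.

Otherwise one length $l\in\{l',l''\}$ is not the length of a folded thread, since there is at most one such thread. Then $N_l$ is a multiple of $l-1$, and so is the number of pairs in complete traversals of length $l$. That number is therefore at most $N_l-(l-1)$. So the lengths $l',l''$ together save at least $l'+l''/2-O(1)$ from $\sum_lN_l$, while the final stretch adds at most $l'$. If $L\ne l''$, the length $L$ saves a further $\lfloor L/2\rfloor$. The first claim follows.

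For the second claim, let $\Gamma_2$ be the center. The long threads have lengths $l_1=h_1+O(1)$ and $l_2=2h_2+O(1)$. If $l_1\le l_2$, the first claim gives $s^*\le h_1+O(1)$, which suffices.

Let $l_1>l_2$, and suppose $s^*-l_2\to\infty$. After $O(1)$ steps, the walks enter long threads at nodes $u,u'$. These threads have equal length, since the degrees agree for more than $l_2$ further steps. As $u,u'$ have different types, they have the two extreme types of $\Pi_1$. From one of them, a non-backtracking walk of length $l_2+O(1)$ crosses the folded thread from end to end. By (T2), an equally long walk from the other crosses a thread of length $l_2$. But the only such thread is at distance at least $h_1$ from that node, a contradiction. ∎

#### Step 6. Lower bounds on $\Delta$

Let $v_a$ be the number of indices in $[t_1,i_1]$ at which the trail has type $a$. By (T5),
$$v_a\le n_a(A)+n_a(B)-1\le2n_a(A)-1 .$$
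If $a\ne\theta(z)$ is generic, the closed walk in (G) crosses from one side of $a$ to the other at each visit. So $v_a$ is even. Moreover, $v_a$ and $n_a(A)$ are constant on $\Pi_j\setminus\{\theta(z)\}$. Let $\Delta_j$ be the value of $2n_a(A)-v_a$ there. Summing over all types gives
$$\Delta=\sum_{j=1}^p\Delta_jh_j+O(1),\qquad \Delta_j\in\{2,4,6,\dots\}.\tag{7}$$
In particular $\Delta\ge2h-O(1)$. For small $e$ we need more.

Let $d$ be the largest integer in $[0,\Lambda]$ such that $\min\{\phi(x_i),\phi(y_i)\}=i$ for $i=i_1-d$. The value $0$ has this property. Put $w=\min\{d,\Lambda/2\}$, and let $\nu\le|A|$ be the number of equivalence classes among the nodes of $G$ that lie in $A$.

**Lemma A.6.**

1. We have $\Lambda\le\nu-h+d+O(1)$, and one of the heads has a node of depth $d$.
2. In both heads, all but $O(1)$ depths less than $w$ contain at least two nodes. Hence $2w\le|B|+O(1)$. If $w\to\infty$, both first clusters have at least three ports.

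*Proof.* For $t_1\le i<i_1-d$ we have $\phi(y_i)>i$. So the color $c^i(y_i)$ occurs at a node $u$ of $G$, which lies in $A$ because $i\ge t_1$. Then $\sigma(x_i,u)=i$, and round $i$ splits a color class of $A$. There are $\Lambda-d$ such rounds, and $A$ has at least $|Q|$ classes before them. This proves the inequality.

By (T3), one node of the pair of index $i_1-d$ has depth $d$. Its walk therefore gains one level at each of the first $d$ steps after the root.

Let $0<j<w$. By Lemma A.2, level $t_1+j$ has the same positive size in both graphs. The trail visits it at index $i_1-j>t_1+j$. Suppose it consists of one generic node in each graph. By Lemma A.2, these nodes have equally many lower neighbors. If they had only one, the level would be a generic gate after $t_1$. So they have two, and the level is the last nonempty one. Only $O(1)$ levels of the heads contain non-generic nodes, which proves the first sentence of 2.

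Finally, a first cluster with one port would make its head bounded. One with two ports would be followed by a diverging number of single-node levels. ∎

**Lemma A.7.** If an end is poor, then $\Delta_j\ge4$ for some $j$.

*Proof.* Suppose every $\Delta_j$ equals $2$. Then $\Lambda/2=|A|-h+O(1)$, and Lemma A.6(1) gives $w=|A|-h+O(1)$. By Lemma A.6(2), $|A|\le2h+O(1)$. So either $\alpha=1$, or $\alpha=2$ and the first cluster is at an end.

*Case $\alpha=1$.* The end behind has a single port in $A$, so it is not poor. Hence the end ahead is poor, and $\beta=1$ by Lemma A.3(1).

Suppose the first clusters are at that end. By Lemma A.3, they are isomorphic by a map that matches the ports of the roots. Take as classes the pairs of this map, the pair $\{z,z'\}$, and the remaining nodes grouped by type. This partition is equitable, contrary to (N).

So the first clusters are of an inner kind, and $w=h'+O(1)\to\infty$. They have at least three ports, hence exactly two on each side.

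*Case $\alpha=2$.* Here $w=h+O(1)$. So both first clusters have exactly three ports, and $\beta=2$.

Suppose the end ahead is poor. Then both first clusters are rings. Group their nodes by depth, take $\{z,z'\}$ as a class, and group the remaining nodes by type. This partition is equitable, contrary to (N). So the end behind is poor.

*Conclusion in both cases.* We have found a poor end $\Gamma$ with the following properties. Its distance in $Q$ from $\theta(z)$ is $\Lambda/2+O(1)$ and diverges. Each generic type strictly between $\theta(z)$ and $\Gamma$ occurs exactly twice in each head. Moreover, each first cluster is the only cluster of its kind in its head.

Let $\Pi_j$ be the path adjacent to $\Gamma$. Let $a$ be a middle type of $\Pi_j$, and let $b$ be its type next to $\Gamma$. Let $d_a,d_b$ be their distances from $\theta(z)$ in $Q$, so that $d_b-d_a\to\infty$ and $d_b=\Lambda/2+O(1)$.

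From a node of type $a$, following a shortest path of $Q$ leads to the first cluster. So such a node has depth $d_a+O(1)<\Lambda/2$. Lemma A.2 therefore matches the two nodes of type $a$ in $A$ with those in $B$, with $\sigma\ge i_1-d_a-O(1)$.

In each head, the nodes with types from $a$ to $\Gamma$ form two paths joined by one cluster with two ports. By Lemma A.3, the matching extends to a type-preserving isomorphism of these parts. By (T4), all its pairs have $\sigma\ge i_1-d_a-O(1)$.

On the four nodes of type $b$ we now have two pairs of this isomorphism and $v_b=2$ trail pairs. The trail pairs have index at most $i_1-d_b$, which is smaller. By (T5) these four edges on four nodes form a forest, which is impossible. ∎

**Lemma A.8.** If $e=1$, then $p=1$ and $\Delta_1\ge6$.

*Proof.* By (4), $p=1$. One end is a center, and it lies behind because the first cluster is not a center. By Lemma A.3(3), the clusters at the other end are rings. So, apart from its root, $A$ consists of rings joined by $a=\alpha/2$ threads of length $L=2h+O(1)$, each with the same palindromic sequence of types. Likewise $B$ has $b$ such threads, with $1\le b\le a$. If $a=1$, the heads are isomorphic, contrary to (N). So $a\ge2$.

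Suppose $\Delta_1\le4$. Since $|A|=aL+O(1)$, this means
$$\Lambda\ge(2a-2)L-O(1).\tag{8}$$
Lemma A.6(1) gives $w\ge(a-\frac32)L-O(1)$. Lemma A.6(2) then gives $2a-3\le b\le a$, and both first rings have at least three ports.

If $a=3$, then $b=3$, and in both heads all but $O(1)$ depths less than $3L/2$ contain exactly two nodes. In that case both first rings have exactly three ports. Since no ring has only one port, $A$ has one of the following shapes.

- (i) $a=2$, and the first ring has five ports, four of which are paired by the two threads.
- (ii) $a=2$, and the first ring has three ports and is joined by both threads to a ring with two ports.
- (iii) $a=3$, and the first ring is joined to two rings with two ports each, which are joined by the third thread.
- (iv) $a=3$, and the first ring is joined by two threads to a ring with four ports, whose other two ports are joined by the third thread.

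The head $B$ has one of these shapes with $b$ threads, or has a single thread. Hence $d\le aL/2+O(1)$.

In each shape, the reflection of the first ring that fixes the port of the root extends to a type-preserving automorphism of $A$ that moves every other ring port. In (i), the reflection preserves each of the three possible pairings. In (ii) and (iii), exchange the two branches. In (iv), act on the second ring by a reflection if the incoming ports are consecutive, and by a half-turn if they are opposite.

This automorphism moves all generic nodes of $A$ except the root, and it extends to $G$ by the identity. So $\nu\le aL/2+O(1)$. Lemma A.6(1) now gives $\Lambda\le(a-\frac12)L+O(1)$, which contradicts (8) because $a\ge2$. ∎

#### Step 7. Proof of (6)

We omit $O(1)$ terms. If $e\ge5$, then (7), Lemma A.5 and (2) give
$$\Delta-s^*\ge h+L/2\ge h+h/e\ge6h/e .$$

Let $e\le4$, so that $p\le2$ by (4). If no end is poor, then $p=1$ and $e=4$. If $p=2$, the inner clusters contain at least two extra nodes, so $e\in\{3,4\}$ and some end is poor. If moreover $e=3$, one end is a center.

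Write $h_-=\min_jh_j$ and $h_+=\max_jh_j$, and note that $L\ge h_+$. Formulas (2) and (7), with Lemmas A.5, A.7 and A.8, give the following bounds.

| Case | $\Delta\ge$ | $s^*\le$ | $\Delta-s^*\ge$ |
|---|---|---|---|
| $e=1$ | $6h$ | $0$ | $6h$ |
| $p=1$, $e\ge2$, some end poor | $4h$ | $h/2$ | $3h$ |
| $p=1$, $e=4$, no end poor | $2h$ | $h/2$ | $3h/2$ |
| $p=2$, $e=3$ | $2h+2h_-$ | $2h_-$ | $2h$ |
| $p=2$, $e=4$ | $2h+2h_-$ | $h-h_+/2$ | $3h/2$ |

In every row the last entry is at least $6h/e$. This proves (6). By (5), $k\ge\sqrt{24r}-O(1)$, which contradicts the choice of the sequence. ∎

### Proof of Theorem 3

The numerical conditions on $K$ come from Theorems 1 and 2. For $r<14$, the one in part 2 is vacuous.

*Part 1.* By Lusin's theorem, $\tau$ is continuous on a compact set $\mathcal C\subseteq\mathcal D$ with $P(\mathcal C)\ge1-\lambda/2$.

Equivalence is a closed relation on $\mathcal D_r$. To see this, take a convergent sequence of equivalent pairs. Along a subsequence, the two structures and the pattern of equalities among all their labels are constant. The limit labels are then obtained by applying a single function to the labels of one term, and this operation preserves equivalence.

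By compactness there is therefore $\eta>0$ with the following property. If two patterns of $\mathcal C$ become equivalent after each label is moved by at most $\eta$, then their values of $\tau$ differ by at most $\varepsilon$.

Choose disjoint nonempty compact sets $Z_1,\dots,Z_N\subset\mathbb R^q$ of diameter at most $\eta$ such that, with probability at least $1-\lambda/2$, all labels of a pattern lie in their union. They exist by inner regularity of the finite measure that gives the expected number of labels in a set. Let $\mathcal C'$ be the compact set of patterns in $\mathcal C$ with this property. Then $P(\mathcal C')\ge1-\lambda$.

Round every label in $Z_i$ to a fixed point of $Z_i$. Only finitely many rounded patterns arise. Number their colors at each round by positive integers, using the number $i$ for $Z_i$ at round $0$. Choose a smooth $f:\mathbb R^q\to\mathbb R$ that equals $i$ on $Z_i$.

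Let each layer aggregate by $\sum_{u\in ne[v]}r^{\mathbf h_u^{k-1}}$, where the first layer begins by applying $f$ to all its inputs. Degrees are less than $r$, so on positive integers this sum determines the multiset of its exponents. By interpolation on a finite set, there is a polynomial $\mathrm{COMBINE}^{(k)}$ that returns the number of the next color. On $\mathcal C'$, the feature $\mathbf h_v^K$ is then the number of the color $c^K(v)$ in the rounded pattern.

For each value of $\mathbf h_v^K$ that occurs, choose a pattern of $\mathcal C'$ with that value. Let a polynomial $\mathrm{READOUT}$ return $\tau$ of the chosen pattern. Since $K\ge D(r)$, rounded patterns with equal colors $c^K$ are equivalent. By the choice of $\eta$, we have $\|\tau-\varphi\|\le\varepsilon$ on $\mathcal C'$.

*Part 2.* Take patterns $(G,x)$ and $(H,y)$ with $K<\sigma(x,y)<\infty$, and give each probability $\frac12$. Let $\tau$ be the indicator of the equivalence class of $(G,x)$, which is a closed set. Every GNN with $K$ layers returns the same value on both patterns, so it errs by at least $\frac12$ on one of them. ∎

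### Proof of Corollary 4

Apply the construction above with $\varepsilon/2$. It has the required sum form, with continuous components. Networks with one hidden layer and a continuous non-polynomial activation approximate every continuous function uniformly on compact sets [17].

Approximate each component on a compact neighborhood of the inputs that it receives from $\mathcal C'$. Each sum has fewer than $r$ terms. By uniform continuity and induction on the layers, sufficiently good approximations change the output by at most $\varepsilon/2$ on $\mathcal C'$. ∎
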